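# Last Round Convergence and Optimal Instant Regret in General-Sum Games with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies repeated two-player games in which the column player knows the payoffs, while the row player runs follow-the-regularized-leader with a regularizer and a constant learning rate that the column player does not know. Dinh, Tran-Thanh, Nguyen and Zemkoho showed that in zero-sum games an informed player can obtain last round convergence and no instant regret together. We ask what survives when the game is not zero-sum. We give an algorithm that forces the play to converge to a Nash equilibrium in every bimatrix game, with no genericity assumption. With $m\ge4$ columns, its instant regret is $O(T^{(m-3)/(m-2)})$. This rate is optimal: in one explicit game, no algorithm whose own strategies converge can improve it, even with randomization. In the same game, bounded instant regret is possible once convergence is dropped.

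## 1 Introduction

No-regret learning in a repeated zero-sum game brings the average play to equilibrium, but the strategies themselves may cycle or drift to the boundary. Dinh et al. (2020a) observed that one informed player can repair this. Their algorithm, LRCA, perturbs a minimax strategy so that a learning opponent is drawn to equilibrium. It also has sublinear *instant regret*, which is regret against the best response in each separate round. Thus, in zero-sum games, a high payoff is compatible with a stable strategy.

In this paper, we ask whether the zero-sum assumption is needed. The examples that motivate stability, such as a firm for which changing strategy is expensive, are rarely zero-sum. *Can an informed player force last round convergence in every bimatrix game, and how much instant regret does this cost?*

One case reduces to the zero-sum problem. Let $A$ be the learner's loss matrix and let $(x^*,y^*)$ be an equilibrium such that no other mixed strategy $x$ satisfies $A^\top x\le A^\top x^*$. Subtracting $x^{*\top}A$ from each row of $A$ leaves the learner's behaviour unchanged. It also produces a zero-sum game in which $x^*$ is her only minimax strategy. This covers generic games.

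In general, however, the learner may be indifferent between strategies that matter to her opponent. A costless message is one example. Her unknown regularizer then chooses between them, and so decides which equilibria can be reached. The column player has to find one by experiment, and her experiments must themselves converge. We show that this is essentially a search for a Brouwer fixed point in dimension $m-1$, where $m$ is the number of columns.

### 1.1 Our contributions

First, we propose the algorithm LRCG (Last Round Convergence in General-sum games). In every bimatrix game it forces convergence to a single Nash equilibrium against follow-the-regularized-leader (FTRL) with any strongly convex, Hölder continuous regularizer, with or without optimism (Theorem 7).

Secondly, we determine the cost of stability. For a class of regularizers containing the entropy and all Lipschitz ones, LRCG has instant regret
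$$O\big(T^{(m-3)/(m-2)}\big)\ \text{ if } m\ge4,\qquad O(\log^2T)\ \text{ if } m\le3$$
(Theorem 9). The constants depend on the game and the learner. For each $m\ge4$ we prove a matching lower bound, which allows the same dependence (Theorem 13). In the game used for the lower bound, an algorithm that need not converge has bounded instant regret (Theorem 14). The polynomial loss is therefore caused by the demand for stability.

### 1.2 Related work

FTRL in self-play can fail to converge in zero-sum games (Bailey and Piliouras, 2018; Mertikopoulos et al., 2018), and mixed equilibria of general games are not asymptotically stable under it (Flokas et al., 2020). The closest work to ours is Dinh et al. (2020a). For zero-sum games with a fully mixed minimax strategy, they obtain instant regret $O(\sqrt T)$ against several learners with constant learning rates. Dinh et al. (2020b) let the informed player design the zero-sum game. Dinh et al. (2023) bound instant regret against slowly moving opponents.

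Zhang et al. (2026) characterize when continuous-time FTRL can be steered between any two interior strategies. We make no controllability assumption, and our control has to be found without knowing the regularizer. Other work studies the total or Stackelberg payoff available against a learner (Deng et al., 2019; Assos et al., 2024; Zhang et al., 2025; Su and Vlatakis-Gkaragkounis, 2026). We know of no earlier result that forces an unknown FTRL learner to equilibrium in all bimatrix games, or that determines the regret needed to do so.

We borrow several ideas. The use of trembles goes back to Selten (1975). Locating a fixed point by examining only the cuts of a box is the method of Hirsch et al. (1989) and Chen and Deng (2008). Our lower bound uses the query bound of Chen and Teng (2007). Cheng et al. (2019) relate dynamic regret to fixed points in a different online model. Babichenko (2016) hides a Brouwer function in the unknown payoffs of a game; here the payoffs are public and the function is hidden in the regularizer.

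### 1.3 Key assumptions

We make two assumptions.

- **A1.** The column player knows both payoff matrices $A$ and $B$. After round $t$ she observes $A^\top x_t$ and $B^\top x_t$.
- **A2.** The row player follows an FTRL algorithm with full information feedback, as in Definition 2. Its parameters are unknown to the column player.

Our lower bound holds even if the column player observes $x_t$ itself. We place no limit on her computation.

### 1.4 Structure of the paper

Section 2 gives the definitions. Section 3 presents LRCG and proves convergence. Section 4 determines the optimal instant regret, and Section 5 concludes. The appendices contain a result for decreasing step sizes and the remaining proofs.

## 2 Preliminaries

Let $A,B\in[0,1]^{n\times m}$. In round $t$ the players choose mixed strategies $x_t\in\Delta_n$ and $y_t\in\Delta_m$. The row player loses $x_t^\top Ay_t$ and the column player gains $x_t^\top By_t$. The zero-sum case is $B=A$. Duplicating columns if necessary, we assume $m\ge3$.

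We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. We also put
$$Y_t=y_1+\dots+y_t,\qquad u=\mathbf 1/m,\qquad V=\{z\in\mathbb R^m:\mathbf 1^\top z=0\}.$$

**Definition 1.** The *instant regret* of the column player is
$$IR_T=\sum_{t=1}^T\Big(\max_{y\in\Delta_m}x_t^\top By-x_t^\top By_t\Big).$$
Her play is *stable* if $y_t$ converges. There is *last round convergence* if $(x_t,y_t)$ converges to a Nash equilibrium.

**Definition 2.** Let $h:\Delta_n\to\mathbb R$ be $(1/\mu)$-strongly convex with respect to $\|\cdot\|$, and put
$$X(Y)=\operatorname*{argmin}_{x\in\Delta_n}\ \{x^\top AY+h(x)\}.$$
The row player follows *FTRL* with regularizer $h$ and optimism $\theta\ge0$ if $x_1=X(0)$ and $x_{t+1}=X(Y_t+\theta y_t)$.

Write $s=\|x-x'\|$. We call $h$ *Hölder* if $|h(x)-h(x')|\le\Lambda s^\alpha$ for some $\Lambda$ and $\alpha\in(0,1]$. We call it *log-Lipschitz* if $|h(x)-h(x')|\le\Lambda s\ln(8/s)$.

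The learning rate is absorbed into $h$. A log-Lipschitz function is Hölder with $\alpha=1/2$. The log-Lipschitz class covers the multiplicative weight update (MWU), optimistic MWU and Euclidean FTRL, each with any constant learning rate.

We use the Brouwer degree of a continuous map $\partial C\to\mathbb R^d\setminus\{0\}$, where $C$ is a convex body of dimension $d\ge2$. It is invariant under zero-free homotopies, multiplicative under composition and additive under subdivision of $C$. If it is nonzero, every continuous extension to $C$ has a zero. If it is zero, a zero-free extension exists, by Hopf's theorem. Boundaries and interiors are always taken relative to the affine hull.

## 3 Last round convergence to Nash equilibrium

The column player cannot undo a past move, because $Y_t$ only increases. Our remedy is to keep adding a small amount of a fully mixed strategy $\hat y$. This confines the learner, in the limit, to the best responses to $\hat y$. It also lets the column player move in any direction, by playing slightly more or less of each column than $\hat y$ prescribes.

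### 3.1 Where to search

For $y\in\Delta_m$, let $S(y)$ be the set of rows that minimize $Ay$. Call a set of rows $S$ *efficient* if $S=S(\hat y)$ for some fully mixed $\hat y$. Fix one such $\hat y$ for each efficient $S$.

Let $\Delta_S$ be the set of strategies supported on $S$. Put $P_S=A^\top\Delta_S$ and $d_S=\dim P_S$. The space
$$N_S=\{z\in\mathbb R^m: p^\top z\text{ is constant over }p\in P_S\}$$
has dimension $m-d_S$ and contains $\hat y\notin V$. Hence $d_S\le m-1$, and we may fix a complement $V_S\subseteq V$ of $N_S$. We identify $V_S$ with $\mathbb R^{d_S}$ by choosing a basis.

**Definition 3.** Let $S$ be efficient. For each support that occurs among the strategies $y$ with $S\subseteq S(y)$, fix one such strategy $y^*$ with that support. The finitely many pairs $(S,y^*)$ obtained in this way are the *frames* of the game.

If $d_S=m-1$, then $N_S=\mathbb R\hat y$, so $\hat y$ is the only strategy $y$ with $S\subseteq S(y)$. Given a frame, define
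$$X_S(z)=\operatorname*{argmin}_{x\in\Delta_S}\{x^\top Az+h(x)\},\qquad \ell(x)=x^\top A\hat y-\min_i(A\hat y)_i,$$
$$g(x)=B^\top x-(x^\top By^*)\mathbf 1,\qquad r(x)=\max_kg_k(x).$$

By strong convexity, $X_S$ is $\mu$-Lipschitz. The functions $g_k$ and $r$ are $1$-Lipschitz. The map $g$ takes values in the hyperplane $H=\{v:v^\top y^*=0\}$, so $r\ge0$. If $x\in\Delta_S$ and $r(x)=0$, then $(x,y^*)$ is a Nash equilibrium. The column player can compute $\ell(x_t)$ and $g(x_t)$ from her feedback.

The first lemma says that some frame contains a reachable equilibrium, and that in the top dimension the degree detects it.

**Lemma 4.** *For every continuous, strongly convex $h$, there are a frame and an integer $R\ge1$ such that the cube $C=[-R,R]^{d_S}\subseteq V_S$ satisfies one of the following.*

*(a) $d_S\le m-2$, and $r\circ X_S$ has a zero in $C$.*

*(b) $d_S=m-1$, and $g\circ X_S$ is zero-free on $\partial C$ and has nonzero degree there.*

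The second says that $X_S$ can be measured, and that the observable quantity $\ell$ controls the error.

**Lemma 5.** *Fix a frame, a Hölder regularizer and $Z>0$. There are constants $c,c'>0$ such that, for all $a\ge0$, $b>0$ and $\|z\|\le Z$, the point $x=X(ay^*+b\hat y+z)$ satisfies*
$$\ell(x)\le c/b,\qquad \|x-X_S(z)\|\le c\,\ell(x)^{\alpha/2}.$$
*If $h$ is log-Lipschitz, then also $\ell(x)\le ce^{-c'b}$.*

Both lemmas are proved in Appendix B.

### 3.2 The algorithm

LRCG runs a sequence of *trials*. A trial is specified by a frame, an integer radius $R\ge1$ and an integer tolerance $L\ge4$. It uses three operations.

**Reset.** Suppose $t$ rounds have been played. Choose an integer $t_0>t$ with $t_0\hat y\ge Y_t$, and play $(t_0\hat y-Y_t)/(t_0-t)$ up to round $t_0$. Then $Y_{t_0}=t_0\hat y$. Set the *position* to $z_{t_0}=0$.

**Step.** Let $\nu=\min_k\hat y(k)$. To move the position by $w_t\in V_S$, where $\|w_t\|\le\nu$, set $z_t=z_{t-1}+w_t$ and play
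$$y_t=(1-\beta_t)y^*+\beta_t\hat y+w_t,\qquad \beta_t=\max\Big\{\frac{\|w_t\|}{\nu},\frac{\ln t}{t}\Big\}.\tag{1}$$
This is a mixed strategy, since $\beta_t\le1$, $\beta_t\hat y+w_t\ge0$ and $\mathbf 1^\top w_t=0$. A step with $w_t=0$ is a *rest*.

**Probe of a cube $C$ at level $j$.** Walk straight to the centre of $C$ in as few steps as possible. Rest for two rounds, and keep resting until the latest $x_t$ satisfies $\ell(x_t)\le2^{-Lj}$. This $x_t$ is the *reading* of $C$.

The *children* of a $d$-dimensional cube are the $2^d$ cubes obtained by halving its sides. A point is its own only child.

> **Algorithm 1 (LRCG).** Enumerate all trials in a fixed order. For each in turn, reset and call Search$([-R,R]^{d_S},0)$.
>
> **Search$(C,j)$:**
> 1. Probe $C$ at level $j$, and let $x$ be the reading.
> 2. If $r(x)>L2^{-j}$, *reject* $C$, label it with a column $k(C)$ maximizing $g_k(x)$, and return.
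> 3. If $\dim C\le m-2$, call Search$(C',j+1)$ for each child $C'$ in turn.
> 4. If $\dim C=m-1$, call Search$(K,j+1)$ for each facet $K$ of each child in turn. Then, if some child is certified, call Search$(C',j+1)$ for the first certified child $C'$.

It remains to define certification. When a call on a cube of dimension at most $m-2$ returns, that cube is covered by the finitely many cubes rejected during the call. So once the facet calls in line 4 have returned, the boundary of each child $C'$ is covered by labelled cubes $K'\subseteq\partial C'$.

Call a continuous map $\xi:\partial C'\to H$ *compatible* if $\xi_{k(K')}>0$ throughout each of these cubes $K'$. Compatible maps are zero-free and form a convex set, so they all have the same degree. The child is *certified* if compatible maps exist and this degree is nonzero. This depends only on what the column player has observed.

### 3.3 Last round convergence under FTRL

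For $t>t_0$ within a trial, summing (1) gives
$$x_{t+1}=X\big(a_ty^*+b_t\hat y+z_t+\theta w_t\big),\qquad a_t\ge0,\quad b_t\ge\sum_{s\le t}\frac{\ln s}{s}=\Omega(\ln^2t).\tag{2}$$
The vector $z_t+\theta w_t$ is bounded, so Lemma 5 applies. In particular, every probe ends after finitely many rounds.

**Lemma 6.** *Against FTRL with a Hölder regularizer, some trial of LRCG never ends.*

**Proof.** Take the frame and radius from Lemma 4, and let $L\ge2/\alpha$. Let $x$ be the reading of a cube $C$ at level $j$. The round before the reading is a rest at the centre of $C$. By (2), Lemma 5 and the Lipschitz property of $X_S$,
$$\|x-X_S(z)\|\le c_0\,2^{-j}\qquad\text{for all }z\in C,$$
where $c_0$ depends on neither $L$ nor $t_0$. Take also $L\ge c_0$. Then every rejected cube $C$ satisfies
$$g_{k(C)}(X_S(z))>0\qquad\text{for all }z\in C.\tag{3}$$

If this trial is never reached, an earlier one never ends. Suppose instead that it is reached and ends.

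In case (a), the initial cube is then covered by rejected cubes. By (3), it contains no zero of $r\circ X_S$, a contradiction.

In case (b), the trial makes finitely many calls. Among calls on $(m-1)$-dimensional cubes on whose boundary $g\circ X_S$ is zero-free with nonzero degree, take one of greatest level. Its cube contains a zero of $g\circ X_S$, so by (3) it is not rejected. Its facet calls return, and (3) shows that $g\circ X_S$ is compatible on the boundary of every child. The certified children are therefore exactly those on which $g\circ X_S$ has nonzero degree. By additivity there is at least one. Line 4 then makes such a call at a greater level, a contradiction. ∎

**Theorem 7.** *Let $(A,B)$ be any bimatrix game. Assume that the row player follows FTRL with a Hölder regularizer and any $\theta\ge0$. If the column player follows LRCG, then $(x_t,y_t)$ converges to a Nash equilibrium. In particular, $IR_T=o(T)$.*

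**Proof.** Consider the trial that never ends. Each call makes finitely many direct subcalls, so a call that never returns has a direct subcall that never returns. This gives nested cubes $C_0\supseteq C_1\supseteq\cdots$, where $C_j$ has level $j$ and is not rejected. They shrink to a point $z^*$.

After the probe of $C_j$, the position never leaves $C_j$. Hence $z_t\to z^*$ and $w_t\to0$. By (1), $y_t\to y^*$. By (2) and Lemma 5, $x_t\to X_S(z^*)\in\Delta_S$. The reading of $C_j$ has $r\le L2^{-j}$, so $r(X_S(z^*))=0$. The limit is therefore a Nash equilibrium, and the regret per round tends to zero. ∎

**Remark 8.** Theorem 7 concerns constant learning rates. If the learner is known to use MWU, unknown decreasing step sizes can also be handled in every bimatrix game; see Appendix A.

## 4 Optimal instant regret

We first bound the instant regret of LRCG. We then show that no stable algorithm has a better rate, and finally that the lower bound disappears without stability.

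### 4.1 The upper bound

**Theorem 9.** *Assume that the row player follows FTRL with a log-Lipschitz regularizer and any $\theta\ge0$. In every game with $m\ge3$ columns, LRCG achieves*
$$IR_T=O\big(T^{(m-3)/(m-2)}+\log^2T\big).$$
*The constant depends on the game and the learner.*

**Proof.** Discard the finitely many rounds up to the end of the first probe of the final trial. For a later round $t$, let $j(t)\ge1$ be the level of the current probe. By (2) and Lemma 5, $\ell(x_t)=O(e^{-c\ln^2t})$ for some $c>0$. Thus
$$\sum_t\ell(x_t)^{\gamma}<\infty\qquad\text{for every }\gamma>0.\tag{4}$$

*The cost of one round.* Let $C$ be the cube whose call made the current call. It has level $j(t)-1$, was not rejected, and contains $z_{t-2}$, $z_{t-1}$ and $z_t$. Therefore $\|w_t\|=O(2^{-j(t)})$, and $z_{t-1}+\theta w_{t-1}$ is within $O(2^{-j(t)})$ of the centre $z_C$ of $C$.

Apply Lemma 5 with $\alpha=1/2$. Since $L\ge4$, the reading of $C$ is within $O(2^{-j(t)})$ of $X_S(z_C)$. It has $r=O(2^{-j(t)})$ because $C$ was not rejected. Applying Lemma 5 to $x_t$ as well, the regret in round $t$ is at most
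$$r(x_t)+\|y_t-y^*\|=O\Big(2^{-j(t)}+\ell(x_t)^{1/4}+\frac{\ln t}{t}\Big).$$
The last two terms sum to $O(\log^2T)$. It remains to bound $\sum_{t\le T}2^{-j(t)}$.

*Long rests.* If round $t$ is the third or a later rest of a probe, then $2^{-j(t)}<\ell(x_{t-1})^{1/L}$. By (4), these rounds contribute $O(1)$ in total. Each probe has only $O(1)$ other rounds.

*The number of probes.* There are $O(2^{j(m-2)})$ probes at level $j$. This is clear if $d_S\le m-2$. If $d_S=m-1$, each level has at most one full-dimensional cube and $O(1)$ facets opened by line 4. A facet opened at level $i$ has at most $2^{(j-i)(m-2)}$ descendants at level $j$. The sum over $i$ is geometric because $m\ge3$.

Consequently, for every $J$,
$$\sum_{t\le T}2^{-j(t)}=O\Big(1+\sum_{j\le J}2^{j(m-3)}+T2^{-J}\Big).$$
Taking $J=\lceil(\log_2T)/(m-2)\rceil$ proves the theorem. ∎

### 4.2 The lower bound

Let $\mathcal G_m$ be the game with $m$ columns, rows $(i,k)\in\{1,\dots,m\}^2$, and payoffs
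$$A_{(i,k),j}=\mathbb 1[i=j],\qquad B_{(i,k),j}=\mathbb 1[k=j].$$
The row player hides at location $i$ and leaves a prize at location $k$. She cares only about not being found, and the column player cares only about the prize. The vectors $p_t=A^\top x_t$ and $q_t=B^\top x_t$ are the two marginals of $x_t$.

Identify $V$ isometrically with Euclidean $\mathbb R^d$, where $d=m-1$. A map $G:V\to V$ is *confined to radius $\rho$* if it fixes every $v$ with $|v|\ge\rho$ and maps the closed ball of radius $\rho$ into itself. Put $\rho_1=1/(2m)$. A regularizer can hide any $8$-Lipschitz map confined to this radius.

**Lemma 10.** *Let $G$ be $8$-Lipschitz and confined to radius $\rho_1$. There is a Lipschitz, strongly convex regularizer for which FTRL with $\theta=0$ plays $x_t=p_t\otimes q_t$ in $\mathcal G_m$, where*
$$p_t=\operatorname*{argmin}_{p\in\Delta_m}\{p^\top Y_{t-1}+81|p|^2\},\qquad q_t=u+G(p_t-u).$$

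We call this *the learner $G$*.

A *discrete Brouwer function* is a map $f:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ with two properties. The point $a+f(a)$ always lies in the grid, and $\|f(a)-f(a')\|_\infty\le1$ whenever $\|a-a'\|_\infty\le1$. Every such function has a zero. We use the following published bound.

**Theorem 11 (Chen and Teng, 2007, Theorem 2.2).** *For each $d\ge2$ there is $c_d>0$ such that, for all large $N$, every randomized algorithm that finds a zero of a discrete Brouwer function makes at least $c_dN^{d-1}$ queries in expectation on some input.*

The next lemma places such a function in an arbitrarily small ball, with a Lipschitz constant close to one.

**Lemma 12.** *For $\rho>0$ and $\eta\in(0,1]$ there is $\kappa=\kappa(d,\rho,\eta)\in(0,\rho/4]$ with the following property. For every $N\ge2$ and every discrete Brouwer function $f$, there is a map $\Gamma_f:V\to V$ such that:*

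1. *$\Gamma_f$ is $(1+2\eta)$-Lipschitz, is confined to radius $\rho$, and moves each point by at most $\rho/4$;*
2. *$\Gamma_f(v)$ can be computed from the values of $f$ at $2^d$ grid points determined by $v$;*
3. *if $|\Gamma_f(v)|<\kappa/N$, one of these points is a zero of $f$.*

Lemmas 10 and 12 are proved in Appendix B. We compose infinitely many of these maps to obtain a single learner that is hard at infinitely many horizons.

**Theorem 13.** *Let $m\ge4$, and let $\psi(T)>0$ satisfy $\psi(T)=o(T^{(m-3)/(m-2)})$. For every algorithm of the column player in $\mathcal G_m$, possibly randomized, there is a Lipschitz, strongly convex regularizer such that the following holds against FTRL with $\theta=0$. Almost surely, either $y_t$ does not converge, or*
$$\limsup_{T\to\infty}\frac{IR_T}{\psi(T)}=\infty.$$

**Proof.** *Construction.* Start with $G_0=\mathrm{id}$. At stage $k\ge1$ we have $G_{k-1}$ and a radius $\rho_k\le\rho_1$. Apply Lemma 12 with $\rho=\rho_k$ and $\eta=2^{-k}$, obtaining $\kappa_k$. Each candidate $\Gamma_f\circ G_{k-1}$ is confined to radius $\rho_1$. Its Lipschitz constant is at most $\prod_{i\ge1}(1+2^{1-i})\le e^2<8$, so it defines a learner. Put
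$$T_k=\big\lfloor c_d2^{-k-d-1}N^{d-1}\big\rfloor,\qquad \rho_{k+1}=\kappa_k/N.$$
As $N\to\infty$ with $k$ fixed, $T_k\rho_{k+1}$ has order $N^{d-2}$, which is the order of $T_k^{(m-3)/(m-2)}$. Choose $N$ so large that Theorem 11 applies and
$$T_k\ge k,\qquad T_k\rho_{k+1}\ge k\,\psi(T_k).\tag{5}$$

Let $\mathcal E_k$ be the event that $|q_t-u|\ge\rho_{k+1}$ for all $t\le T_k$. We claim that, for some $f$, it has probability at least $1-2^{-k}$ against the learner $\Gamma_f\circ G_{k-1}$.

Suppose not. The first $T_k$ rounds can be simulated with $2^dT_k$ queries to $f$, and the simulation finds a zero whenever $\mathcal E_k$ fails. Repeat it with fresh randomness until it succeeds. For every $f$, this uses at most $2^{k+d}T_k<c_dN^{d-1}$ queries in expectation, contradicting Theorem 11.

Fix such an $f$ and put $G_k=\Gamma_f\circ G_{k-1}$.

*The limiting learner.* We have $\rho_{k+1}\le\rho_k/4$ and $|G_k-G_{k-1}|\le\rho_k/4$. So $G_k$ converges uniformly to an $8$-Lipschitz map $G$ confined to radius $\rho_1$.

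If $|G_k(v)|\ge\rho_{k+1}$, all later stages fix this value, and $G(v)=G_k(v)$. Run the column algorithm with the same randomness against $G_k$ and against $G$. When $\mathcal E_k$ holds against $G_k$, the two plays agree up to round $T_k$. Thus $\mathcal E_k$ has probability at least $1-2^{-k}$ against $G$ too. By the Borel–Cantelli lemma, almost surely it holds for all large $k$.

*The regret.* Suppose $y_t\to u$. Eventually every entry of $y_t$ is at least $1/(2m)$. The regret in round $t$ is then at least
$$\frac{\max_jq_t(j)-\min_jq_t(j)}{2m}\ge\frac{|q_t-u|}{2m^{3/2}}.$$
By (5), $IR_{T_k}\ge k\,\psi(T_k)/(4m^{3/2})$ for all large $k$.

Suppose instead that $y_t\to y\ne u$, and let $j$ maximize $y(j)$. Then $Y_t(j)-\min_iY_t(i)\to\infty$, so eventually $p_t(j)=0$. This gives $|p_t-u|>\rho_1$, and hence $q_t=p_t$. The regret in every sufficiently late round is at least $y_t(j)\max_iq_t(i)\ge1/m^2$. So $IR_T$ grows linearly. ∎

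### 4.3 Instant regret without stability

The next result applies to $\mathcal G_m$ and to all the learners used in Theorem 13.

**Theorem 14.** *If $A$ has rational entries, the column player has an algorithm with $IR_T=O(1)$ against every FTRL learner with a Lipschitz regularizer and $\theta=0$.*

**Proof.** She plays only pure strategies. The entries of
$$s_t=AY_{t-1}-\min_i(AY_{t-1})_i\,\mathbf 1$$
are then nonnegative multiples of a fixed rational number. Write $s\wedge K$ for $s$ with its entries truncated at $K$.

Let $h$ be $\Lambda$-Lipschitz. A row with $s_t(i)>2\Lambda$ receives no mass, since moving that mass to a row with score zero would lower the FTRL objective. So $x_t$ is a function of $s_t\wedge K$ for every $K>2\Lambda$.

Let $K_t$ be the least positive integer $K$ such that, over the rounds $\tau<t$, the observation $B^\top x_\tau$ is a function of $s_\tau\wedge K$. The sequence $K_t$ is nondecreasing and bounded. If $s_t\wedge K_t=s_\tau\wedge K_t$ for some $\tau<t$, she plays a pure best response to $x_\tau$. Otherwise she plays column 1.

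In a round with positive regret, either the pair $(K_t,s_t\wedge K_t)$ is new or $K_{t+1}>K_t$. Both happen only finitely often. ∎

## 5 Conclusion

We have shown that an informed player can force last round convergence against an unknown FTRL learner in every bimatrix game. With $m\ge4$ columns, the optimal instant regret compatible with stability is of order $T^{(m-3)/(m-2)}$ in the worst game. The exponent exceeds $1/2$ from five columns onward and tends to one.

Three questions remain. We do not know whether $\log^2T$ is necessary for three columns. We have not treated a learner whose regularizer and step size schedule are both unknown. Finally, LRCG has no regret guarantee against arbitrary opponents, and it is open whether one can be added in every game.

## References

- A. Assos, Y. Dagan and C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889, 2024.
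- Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.
- J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
- X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 55(3), 2008.
- X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.
- C.-A. Cheng, J. Lee, K. Goldberg and B. Boots. Online learning with continuous variations: Dynamic regret and reductions. arXiv:1902.07286, 2019.
- Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.
- L. C. Dinh, L. Tran-Thanh, T.-D. Nguyen and A. B. Zemkoho. Last round convergence and no-instant regret in repeated games with asymmetric information. arXiv:2003.11727, 2020a.
- L. C. Dinh, N. Bishop and L. Tran-Thanh. Exploiting no-regret algorithms in system design. arXiv:2007.11172, 2020b.
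- L. C. Dinh, T.-D. Nguyen, A. Zemkoho and L. Tran-Thanh. Achieving better regret against strategic adversaries. arXiv:2302.06652, 2023.
- L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.
- M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.
- P. Mertikopoulos, C. Papadimitriou and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 4(1), 1975.
- Y. Su and E.-V. Vlatakis-Gkaragkounis. No coin left behind: Maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026.
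- A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
- H. Zhang, S. Du and R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.
- Y. Zhang, Y.-A. Ma and E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

## Appendix A. Further last round convergence results

Let $P=A^\top\Delta_n$. For efficient $S$, the set $P_S$ is the face of $P$ that minimizes $p^\top\hat y$. Moreover, $A^\top x\in P_S$ exactly when $x\in\Delta_S$.

Every nonempty face of $P_S$ is exposed in $P$ by a small perturbation of $\hat y$, so it also comes from an efficient set. The compact set $E=\bigcup_{S\text{ efficient}}P_S$ is therefore the disjoint union of the interiors of the faces $P_S$.

Define
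$$\sigma(p)=\operatorname{argmin}\{h(x):x\in\Delta_n,\ A^\top x=p\}\qquad(p\in P).$$
The feasible set depends continuously on $p\in P$ in the Hausdorff metric (Hoffman, 1952). Since $h$ is continuous and strictly convex, $\sigma$ is continuous. Every point $x$ of the form $X(Y)$ or $X_S(z)$ satisfies $x=\sigma(A^\top x)$.

Given $U:E\to\mathbb R^m$, call $(p,y)\in E\times\Delta_m$ a *solution* if $p$ minimizes $p^\top y$ over $P$ and $y$ maximizes $U(p)^\top y$ over $\Delta_m$. For $U=B^\top\sigma$, a solution gives a Nash equilibrium $(\sigma(p),y)$.

**Lemma 15.** *Every continuous $U:E\to\mathbb R^m$ has a solution.*

**Proof.** Extend $U$ continuously to $P$. For $\varepsilon\in(0,1)$, Kakutani's theorem gives a fixed point of
$$(p,y)\mapsto\operatorname*{argmin}_{p'\in P}p'^\top\big((1-\varepsilon)y+\varepsilon u\big)\ \times\ \operatorname*{argmax}_{y'\in\Delta_m}U(p)^\top y'.$$
Its first component lies in $E$, since $(1-\varepsilon)y+\varepsilon u$ is fully mixed. Any limit point as $\varepsilon\to0$ is a solution. ∎

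**Theorem 16.** *Assume that the row player follows MWU from the uniform strategy, so that $x_{t+1}(i)\propto x_t(i)e^{-\mu_t(Ay_t)_i}$. Let the unknown step sizes be non-increasing, non-summable and eventually at most $1/2$. Then the column player can force last round convergence in every bimatrix game.*

**Proof.** Let $h$ be the negative entropy, so that $x_t=\sigma(A^\top x_t)$ for all $t$. Take a solution $(p,y)$ for $U=B^\top\sigma$, and put
$$\tilde A=\tfrac12\big(A-\mathbf 1p^\top+\mathbf 1\mathbf 1^\top\big)\in[0,1]^{n\times m}.$$
The zero-sum game $\tilde A$ has value $1/2$, and $y$ is a minimax strategy for the column player. Every minimax strategy $x$ of the row player satisfies $A^\top x\le p$. Since $p$ minimizes a linear function with positive coefficients over $P$, this forces $A^\top x=p$.

The learner's updates are those of MWU on $\tilde A$ with steps $2\mu_t$. Dinh et al. (2020a, Section 3.1) prove that LRCA makes MWU converge to a minimax strategy when the steps are non-increasing, non-summable and eventually at most $1$. Run LRCA on $\tilde A$ with base strategy $y$. Then $A^\top x_t\to p$, so $x_t\to\sigma(p)$. The perturbations of LRCA are proportional to the learner's minimax gap, so $y_t\to y$. ∎

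## Appendix B. Proofs

### B.1 Proof of Lemma 4

We use the notation of Appendix A, with $U=B^\top\sigma$.

*Case 1: some solution $(p,y)$ has $p$ in the interior of a face $P_S$ with $d_S\le m-2$.*

A linear function minimized over $P$ at $p$ is minimized on all of $P_S$, so $S\subseteq S(y)$. Take the frame $(S,y^*)$ in which $y^*$ has the same support as $y$. Then $r(\sigma(p))=0$.

The function $h\circ\sigma$ is convex on $P_S$, so it has a subgradient $-z$ at the interior point $p$. This means that $X_S(z)=\sigma(p)$. Adding an element of $N_S$ does not change $X_S(z)$, so we may take $z\in V_S$. Thus (a) holds for large $R$.

*Case 2: there is no such solution.*

For each efficient $S$ with $d_S=m-1$, take the frame $(S,\hat y)$ and put $\bar g=g\circ\sigma:P_S\to H$. If $\bar g(p)=0$, then $(p,\hat y)$ is a solution. Hence $\bar g$ has no zero on $\partial P_S$.

We claim that $\bar g$ has nonzero degree on $\partial P_S$ for some such $S$. Otherwise, extend each boundary map to a zero-free map $\tilde g:P_S\to H$, and replace $U$ on $P_S$ by
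$$\tilde U=\tilde g+(U^\top\hat y)\mathbf 1.$$
This changes nothing on faces of dimension at most $m-2$. So $\tilde U$ is continuous on $E$ and has no solution on those faces. A solution in the interior of an $(m-1)$-dimensional $P_S$ must have $y=\hat y$. As $\hat y$ is fully mixed, $\tilde U(p)$ would be a constant vector, forcing $\tilde g(p)=0$. Thus $\tilde U$ has no solution, contradicting Lemma 15.

Fix $S$ with nonzero degree. We transfer this degree to a large cube in $V_S=V$. Put $p(z)=A^\top X_S(z)$, so that $g\circ X_S=\bar g\circ p$.

Fix $p_0$ in the interior of $P_S$. The face $P_S$ spans a translate of $H$, and the orthogonal projection $\Pi_H:V\to H$ is an isomorphism. Hence, for some $c>0$,
$$M(z):=\max_{p'\in P_S}z^\top(p_0-p')\ge c\|z\|\qquad(z\in V).$$
Let $D=\max h-\min h$. Optimality of $X_S(z)$ gives
$$z^\top(p_0-p(z))\ge M(z)-D.$$
For large $\|z\|$ the right side is positive. We can then write
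$$p(z)=p_0+\lambda(z)\big(\bar p(z)-p_0\big),\qquad \bar p(z)\in\partial P_S,$$
where $\bar p$ is continuous and $1\ge\lambda(z)\ge1-D/M(z)$.

For large $R$ and $z\in\partial C$, the segment from $p(z)$ to $\bar p(z)$ therefore lies in a neighbourhood of $\partial P_S$ on which $\bar g\ne0$. So $\bar g\circ p$ and $\bar g\circ\bar p$ are zero-free on $\partial C$ and have the same degree.

Finally, $\bar p(z)-p_0$ and $-\Pi_Hz$ both have negative inner product with $z$. The linear homotopy between them is zero-free, so $\bar p:\partial C\to\partial P_S$ has degree $\pm1$. This proves (b). ∎

### B.2 Proof of Lemma 5

If $S$ contains every row, then $\ell=0$ and $x=X_S(z)$. Otherwise, let $x'$ be a nearest point of $\Delta_S$ to $x$, and put $s=\|x-x'\|$. This is twice the mass of $x$ outside $S$. Hence $\gamma s\le\ell(x)\le s$ for a constant $\gamma>0$ depending only on the frame.

Let $\Phi$ be the objective minimized by $x$. Since $S\subseteq S(y^*)$, its minimizer over $\Delta_S$ is $X_S(z)$. Strong convexity gives
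$$\Phi(x)+\frac1{2\mu}\|x-X_S(z)\|^2\le\Phi(X_S(z))\le\Phi(x').$$
We also have $(x-x')^\top Ay^*\ge0$ and $(x-x')^\top A\hat y=\ell(x)$. Therefore
$$b\,\ell(x)+\frac1{2\mu}\|x-X_S(z)\|^2\le Zs+h(x')-h(x).$$
The right side is bounded, and it is $O(s^\alpha)=O(\ell(x)^\alpha)$. This gives the first two claims.

If $h$ is log-Lipschitz and $s>0$, dividing by $s$ gives $\gamma b\le Z+\Lambda\ln(8/s)$. Hence $\ell(x)\le s\le8e^{(Z-\gamma b)/\Lambda}$. ∎

### B.3 Proof of Lemma 10

The map $F(p)=u+G(p-u)$ sends $\Delta_m$ into itself, because $u+v\in\Delta_m$ for all $v\in V$ with $|v|\le\rho_1$. The map $\tau(p)=p\otimes F(p)$ is $9$-Lipschitz in the Euclidean norm and satisfies $A^\top\tau(p)=p$.

Following the usual interpolation by a maximum of quadratics (see Taylor et al., 2017), set
$$h(x)=\max_{p\in\Delta_m}\Big\{81\big(2p^\top A^\top x-|p|^2\big)+|x-\tau(p)|^2\Big\}.$$
The functions inside the maximum are uniformly Lipschitz and uniformly strongly convex on the simplex, so $h$ has both properties. Moreover,
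$$h(x)=81|A^\top x|^2+\max_{p\in\Delta_m}\Big\{|x-\tau(p)|^2-81|A^\top x-p|^2\Big\}.$$
Taking $p=A^\top x$ shows that the last maximum is at least $|x-\tau(A^\top x)|^2$. It equals zero on the image of $\tau$, because $\tau$ is $9$-Lipschitz. Hence $x^\top AY+h(x)$ is minimized at $\tau(p)$, where $p$ minimizes $p^\top Y+81|p|^2$. ∎

### B.4 Proof of Lemma 12

Put
$$\lambda=\frac{\eta\rho}{8\sqrt d},\qquad \varepsilon=\frac{\eta\lambda}{\sqrt d\,N},\qquad \kappa=\frac{\eta\lambda}{d}.$$
Rescale the grid so that it spans the cube $Q=[-\lambda,\lambda]^d$, and let $\phi$ be the multilinear interpolation of $-f$. Then $|\phi|\le1$, and $\phi$ is $(\sqrt dN/\lambda)$-Lipschitz.

Let $\Pi$ be the Euclidean projection onto $Q$, and define
$$\chi(v)=\min\{1,\max\{0,3-4|v|/\rho\}\},\qquad D(v)=\varepsilon\phi(\Pi v)-\Pi v,$$
$$\Gamma_f(v)=v+\chi(v)D(v).$$
Only the corners of a grid cell containing $\Pi v$ are needed to compute this, which proves item 2.

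We have $|D|\le2\lambda\sqrt d=\eta\rho/4$, and $\chi(v)=0$ for $|v|\ge3\rho/4$. So $\Gamma_f$ moves points by at most $\rho/4$ and is confined to radius $\rho$. Almost everywhere, its Jacobian is
$$(I-\chi\nabla\Pi)+\chi\varepsilon\nabla(\phi\circ\Pi)+D\,\nabla\chi^\top.$$
The matrix $\nabla\Pi$ is diagonal with entries in $\{0,1\}$. The three terms therefore have norms at most $1$, $\eta$ and $\eta$. This proves item 1.

If $|v|\ge\rho/2$, then $|\Gamma_f(v)|\ge\rho/4\ge\kappa/N$. If $|v|<\rho/2$, then
$$\Gamma_f(v)=(v-\Pi v)+\varepsilon\phi(\Pi v).$$
Since $f$ never points out of the grid, these two terms have opposite signs in no coordinate. Thus $|\Gamma_f(v)|\ge\varepsilon|\phi(\Pi v)|$.

If no corner of the cell is a zero of $f$, the corner values are signed unit vectors with no opposite pair. Their convex combination has $\ell_1$ norm one. Therefore $|\Gamma_f(v)|\ge\varepsilon/\sqrt d=\kappa/N$, which proves item 3. ∎
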